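# Bottom-up Unbalanced Haar wavelets for images: worst-case failure of compression and consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bottom-up Unbalanced Haar (UH) transform builds an orthonormal basis by repeatedly merging the two adjacent regions with the smallest detail coefficient. In one dimension it compresses signals of bounded variation at the optimal rate. We show that on images, with four-neighbour adjacency, it has no uniform rate over this class. For every $\gamma>0$ there are noiseless $n$-pixel images with values in $[0,1]$, converging in total variation to a two-valued image, for which any $o(n^{1-\gamma})$ coefficients carry a vanishing share of the variance. Three classical Haar coefficients carry almost all of it.

We also prove two inconsistency results. In Gaussian noise, for a Baire-generic square-integrable image, the universal thresholding estimator converges to a constant along a subsequence of resolutions. These images are not claimed to be bounded or of bounded variation. For Poisson counts with intensity below a percolation threshold, the estimator is inconsistent for every non-constant intensity, however smooth.

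*Keywords:* adaptive bases, bounded variation, inconsistency, region merging, Ward's method, wavelets.

## 1 Introduction

A basic task in image analysis is to recover a function $f:[0,1]^2\to\mathbb R$ from observations

$$X_x=f_N(x)+\sigma\varepsilon_x,\qquad x\in\{1,\dots,N\}^2, \tag{1}$$

where $f_N(x)$ is the average of $f$ over pixel $x$ and the $\varepsilon_x$ are independent standard normal. We write $n=N^2$ and take $N$ to be a power of two. Wavelet thresholding (Donoho and Johnstone, 1994) succeeds when $f_N$ is sparse in the chosen basis. For images of bounded variation, the benchmark is due to Cohen et al. (1999): the $m$ largest classical Haar coefficients leave a mean squared error of order at most $1/m$.

Classical Haar functions are tied to dyadic squares. The Unbalanced Haar functions of Girardi and Sweldens (1997) can have supports of any shape. Fryzlewicz (2007) selects them from the data, and in Section 7.2 of that paper proposes to do so for images from the bottom up. At each step, the two neighbouring clusters of pixels with the smallest detail coefficient are merged. The intention is to spend little energy on early merges and so concentrate it in a few late ones. No theorem for images is given there. Fryzlewicz and Timmermans (2016) develop the proposal into the shape-adaptive Haar transform, and Fryzlewicz (2018) proves consistency for a one-dimensional variant.

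The same rule is the method of Ward (1963) under an adjacency constraint. It is used in image segmentation (Beaulieu and Goldberg, 1989) and brain parcellation (Thirion et al., 2014). Without the constraint, Großwendt et al. (2019) show that Ward's method is within a constant factor of optimal for scalar data, though not in high dimension. For other merging criteria, Koepfler et al. (1994) and He et al. (2024) bound the number of regions produced. We are not aware of an earlier result that decides whether the bottom-up image basis meets the Haar benchmark, or whether its thresholding estimator is consistent for all images.

In this paper we answer both questions in the negative. Our main result, Theorem 3.1, shows that the loss in compression is as large as possible on the polynomial scale. A perturbation of vanishing total variation can raise the number of coefficients needed from one to $n^{1-\gamma}$. Theorem 4.1 shows that in model (1) the estimator can erase a fixed square-integrable image altogether. Proposition 4.1 shows that for low counts no special image is needed.

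In all three cases a thin connected region spreads across the image and then absorbs the rest in small pieces. The formation of such giant clusters is familiar for single linkage (Hartigan, 1981) and is a known concern in spatial clustering (Hoyos-Idrobo et al., 2019). Ward's criterion resists it, because it charges heavily for joining two large regions with different means. The new ingredient in Theorem 3.1 is a recursive construction that overcomes this resistance with almost no total variation. All proofs are collected at the end.

## 2 The bottom-up transform for images

### 2.1 The algorithm

Two pixels are *adjacent* if they share a side. For an image $y$, let $\bar y_A$ be its mean over a set $A$, and let $\|y\|$ be its Euclidean norm. For disjoint sets $A,B$ put

$$\psi_{A,B}=\Big(\frac{|A||B|}{|A|+|B|}\Big)^{1/2}\Big(\frac{\mathbb I_A}{|A|}-\frac{\mathbb I_B}{|B|}\Big).$$

The *cost* of merging $A$ and $B$ is $d(A,B)=|\langle y,\psi_{A,B}\rangle|$. With $s=\min(|A|,|B|)$,

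$$(s/2)^{1/2}\,|\bar y_A-\bar y_B|\le d(A,B)\le s^{1/2}\,|\bar y_A-\bar y_B|. \tag{2}$$

The algorithm starts with each pixel as a separate *region*. It merges an adjacent pair of regions of least cost, and repeats until one region is left. A *run* is any sequence of merges obtained in this way, with ties broken arbitrarily.

The $n-1$ vectors $\psi_{A,B}$ of a run, together with the normalised constant, form an orthonormal basis. The inner products $\langle y,\psi_{A,B}\rangle$ are the *detail coefficients*. Let $e_m(y)$ be $1/n$ times the sum of their squares, omitting the $m$ largest. This is the least mean squared error attainable with the constant and $m$ other vectors of the basis.

We measure total variation by

$$V(y)=N^{-1}\sum_{\{x,x'\}\ \mathrm{adjacent}}|y_x-y_{x'}|.$$

In this notation, the bound of Cohen et al. (1999) for the classical Haar basis is $CV(y)^2/m$.

### 2.2 Two cases of good compression

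The following elementary bounds explain why one would expect the bottom-up basis to meet this benchmark.

**Proposition 2.1** *For every run and every $m\ge1$:*

*(a) If $y$ is a one-dimensional signal of length $n$ and $v=\sum_i|y_{i+1}-y_i|$, then $e_m(y)\le 2v^2/m^2$.*

*(b) If $y$ is an image with values in $[0,1]$, and adjacent pixels are either equal or differ by at least $\kappa>0$, then $e_m(y)\le\{1+V(y)/(2\kappa)\}^2/m$.*

The next section shows that the contrast condition in (b) cannot be removed, even at the price of a much slower rate.

## 3 Compression of images of bounded variation

### 3.1 The main result

Let $y^*$ equal $0$ on the top left quadrant and $1$ elsewhere. It has $V(y^*)=1$, variance $3/16$, and exactly one non-zero detail coefficient.

**Theorem 3.1** *For every $\gamma\in(0,1)$ there are $N\times N$ images $y_N$ with values in $[0,1]$ such that, as $N\to\infty$ through powers of two,*

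$$V(y_N-y^*)\to0,\qquad n^{-1}\|y_N-y^*\|^2\to0,$$

*and, for large $N$, every detail coefficient of every run on $y_N$ is less than $N^\gamma$ in absolute value. Consequently,*

$$e_m(y_N)\to 3/16\qquad\text{whenever } m=o(n^{1-\gamma}).$$

Thus $o(n^{1-\gamma})$ coefficients are asymptotically no better than none. The exponent cannot be improved, since there are only $n-1$ coefficients in all. By contrast, the constant and the three coarsest classical Haar functions approximate $y_N$ with error tending to zero.

The result is not an artefact of ties. There are finitely many merge sequences, and the images for which a given sequence is a run form a closed set. The coefficient bound therefore holds on an open neighbourhood of $y_N$.

A single function can also be made to fail.

**Corollary 3.1** *Let $\rho_N\to0$, however slowly. There are a bounded function $f$ of bounded variation on $[0,1]^2$ and resolutions $N_k\to\infty$ such that every run on $f_{N_k}$ satisfies*

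$$e_m(f_{N_k})\ge\rho_{N_k}\qquad\text{for all } m\le (N_k^2)^{1-1/k}.$$

### 3.2 The mechanism

Draw a faint grid of spacing $L$ on the quadrant. Each cell of the grid then has the grid as its only neighbour. If the grid merges with the bright part of the image before it absorbs any cell, the cells are later absorbed one by one. Each contributes a coefficient of order at most $L$, and the edge of the quadrant never produces a large one.

To achieve this we must move the mean of the grid from almost $0$ to $1$. We let it absorb smaller squares of a different value, called *drivers*. It does so in stages of increasing contrast, each of which makes the cells expensive enough to survive the next.

Drawing the drivers directly would use too much total variation. However, a grid occupies only a fraction of order $1/L$ of the area it encloses. The drivers can therefore be the cells of a second faint grid, whose mean is moved by a much smaller set of drivers, and so on. After finitely many rounds the last drivers are few enough to be drawn directly.

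## 4 Function estimation via bottom-up thresholding

### 4.1 Gaussian noise

Apply the transform to the data in (1). Keep the overall mean, replace each detail coefficient $c$ by $h(c,\lambda)$, and invert to obtain $\hat f$. We assume only that

$$|h(c,\lambda)|\le|c|,\qquad h(c,\lambda)=0\ \text{ for } |c|\le\lambda. \tag{3}$$

This covers hard and soft thresholding and the rules in Fryzlewicz (2007).

**Theorem 4.1** *Fix $\sigma>0$. There is a dense $G_\delta$ set of non-constant functions $f\in L^2([0,1]^2)$, each of which has a sequence of resolutions with the following property. For every rule satisfying (3) and every threshold $\lambda\ge\sigma(\log n)^{0.475}$, possibly data-dependent,*

$$n^{-1}\Big\|\hat f-\int f\Big\|^2\to0\quad\text{in probability}$$

*along that sequence. In particular,*

$$\limsup_{N\to\infty}\ n^{-1}\,\mathbb E\|\hat f-f_N\|^2\ge\int\Big(f-\int f\Big)^2>0.$$

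The permitted thresholds include, for large $n$, every fixed positive multiple of the universal threshold $\sigma(2\log n)^{1/2}$.

For comparison, universal soft thresholding in the classical Haar basis is consistent for every $f\in L^2$. Its risk at a coefficient $\theta$ is at most $O(\sigma^2/n)+\min(\theta^2,\sigma^2+\lambda^2)$ (Donoho and Johnstone, 1994), and dominated convergence applies.

### 4.2 Count data

Fryzlewicz (2007) treats counts by first applying the transformation of Anscombe (1948). On an image with low counts, the empty pixels themselves form a region that spans the image. Let $p_c$ be the critical probability of site percolation on the square lattice. Numerically, $\log(1/p_c)\approx0.52$.

**Proposition 4.1** *Let the observations be independent Poisson variables with means $f_N(x)$, where $0\le f\le\rho<\log(1/p_c)$. Apply any fixed function to each count, take the bottom-up transform, and modify the coefficients in any way that leaves zero detail coefficients at zero. Invert, and apply any fixed function to each pixel to obtain $\hat f$. There is a constant $c_\rho>0$ such that, for all $N$,*

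$$\mathbb E\|\hat f-f_N\|^2\ge c_\rho\Big\|f_N-\int f\Big\|^2 .$$

No choice of threshold therefore gives consistency for a non-constant intensity in this range.

## 5 Limitations and open problems

Theorem 3.1 is a worst-case, asymptotic statement, and it uses contrasts that are polynomially small in $N$. Proposition 2.1(b) shows that any example of this strength must do so. We do not know the worst-case rate for Hölder-continuous images.

The perturbations behind Theorem 4.1 are small in $L^2$ but are not uniformly bounded. We have not determined whether the estimator is consistent in model (1) for a fixed image of bounded variation, or even for a constant image. That appears to require control of the algorithm on a large two-dimensional field of pure noise, which our proof avoids.

## Proofs

A *zone* is a connected component of a level set of the image. A run *reaches level $t$* at the first moment when every available merge costs more than $t$, or only one region is left. All merges up to that moment cost at most $t$. We use two facts repeatedly.

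**(F1)** Every run begins by forming the zones, at zero cost. Indeed, while some zone is split there is a merge of cost zero, and such a merge cannot join parts of different zones.

**(F2)** As long as no merge has crossed the boundary of a connected set $U$, the merges inside $U$ are an initial part of a run on $U$ alone. Indeed, each is cheapest among all available merges, hence among those in $U$.

**Proof of Proposition 2.1.** Let $d_k$ be the cost of the merge made when $k$ regions remain.

(a) Let these regions be $R_1,\dots,R_k$, in order, and let $v_i$ be the variation of $y$ on $R_i\cup R_{i+1}$. Then $d_k\le|R_i|^{1/2}v_i$ for each $i<k$, and $\sum v_i\le2v$. Hölder's inequality gives $(k-1)d_k^{2/3}\le n^{1/3}(2v)^{2/3}$. Now sum $d_k^2$ over $k\ge m+2$.

(b) A set of $s$ pixels has perimeter at least $4s^{1/2}$. The perimeters of the zones sum to at most $4N+2NV(y)/\kappa$. Hence, once the zones have formed, the square roots of the sizes of the regions sum to at most $P=N\{1+V(y)/(2\kappa)\}$. Applying (2) to the smallest region gives $d_k\le P/k$. Earlier merges cost zero. Again sum over $k\ge m+2$. □

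**Proof of Theorem 3.1.** It suffices to take $\gamma<1/4$ and bound the coefficients by $3N^\gamma$, since $\gamma$ can then be decreased. Limits are as $N\to\infty$ with $\gamma$ fixed, and $a\ll b$ means $a=o(b)$.

*Step 1: parameters.* For $j\ge0$ put

$$\beta_j=\gamma(1+4^{-j})/2,\qquad K_j=N^{\gamma4^{-j-1}},\qquad \alpha_j=2-\sum_{i<j}\beta_i .$$

Let $L_j$ be the largest power of two not exceeding $N^{\beta_j}$. Then

$$L_j/L_{j+1}\gg K_j\gg L_{j+1}/L_{j+3}, \tag{4}$$

because the three exponents of $N$, in units of $\gamma4^{-j}$, are $3/8$, $1/4$ and $15/128$. Let $J$ be the least integer with $\alpha_{J+1}<1$. For $j\le J$ we have $\alpha_{j+1}\ge1-\gamma>2\gamma$.

*Step 2: devices.* Let $j\le J$. Let $Q$ be a square whose side is a power of two, with $|Q|=N^{\alpha_j+o(1)}$. Let $0<\delta\le1$, possibly depending on $N$.

A *device of depth $j$ and amplitude $\delta$* is an image on $Q$ whose zones include the following.

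- A *hub* $H$, which contains the boundary pixels of $Q$ and has size $N^{\alpha_{j+1}+o(1)}$.
- *Cells*, which are squares of side $L_j-2$ and value $0$. They are adjacent only to $H$ and cover $(1-o(1))|Q|$ pixels.
- *Drivers*, which are squares of side $L_{j+1}-2$ with a common value $(1+o(1))\delta$. They are not adjacent to each other or to cells.

Write $D$ for the union of the drivers. The *core* $C\supseteq H$ consists of all pixels outside the cells and drivers. We require three properties.

**(D1)** $|C|\ll|D|=N^{\alpha_{j+1}+o(1)}$, and the mean over $C$ is $(1+o(1))\delta/K_j$.

**(D2)** All values lie in $[-o(\delta),(1+o(1))\delta]$. The absolute differences between adjacent pixels of $Q$ sum to $o(N)$.

**(D3)** In every run on $Q$ alone, the regions at level $2\delta L_{j+2}$ are $C$, the individual cells and the individual drivers. From the formation of the zones until then, the region containing $H$ has mean in $[0,2\delta/K_j]$.

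Every hub has size $\gg L_0^2$. So (2) gives two estimates for a pair of regions whose means differ by $\Delta>0$.

- If one is a cell or driver of side $L_i-2$ and the other contains a hub, the cost lies between $L_i\Delta/2$ and $L_i\Delta$.
- If both contain hubs, the cost is $\gg L_0\Delta$.

We show that devices exist, for all such $Q$ and $\delta$, by downward induction on $j$.

*Step 3: construction.* Put $I=0$ if $j=J$, and $I=\lceil4^{j+1}/\gamma\rceil$ otherwise. Let $\delta_i=\delta K_j^{\,i-I}$ for $0\le i\le I$. If $j<J$, then $\delta_0\le1/N$.

Divide $Q$ into tiles of side $L_j$. Choose squares $Q_0,\dots,Q_I$ that are unions of tiles, have sides equal to powers of two, and satisfy

$$|Q_i|\asymp(\log N)^{i+1}|Q|/L_j .$$

Their sides are much larger than $L_j$ and much smaller than the side of $Q$. We can therefore separate them from each other, and from the boundary of $Q$, by at least one layer of tiles. Divide $Q_0$ into tiles of side $L_{j+1}$ instead.

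The *frame* of a tile is its outer layer of pixels. Let $H$ be the union of the frames of all tiles outside $Q_1,\dots,Q_I$. It is connected, and $|H|\asymp|Q|/L_j$. Assign values as follows.

- $H$ has value $u_0=\delta_0/K_j$.
- The interiors of the tiles outside $Q_0,\dots,Q_I$ have value $0$. These are the cells.
- The interiors of the tiles of $Q_0$ have value $v_0=\delta_0$. Call their union $F_0$.
- For $i\ge1$, take a device $g_i$ on $Q_i$ of depth $j+1$ and amplitude $\delta_i$, and give $Q_i$ the values $v_i-g_i$. The constant $v_i$ is chosen below. Reflection and translation of values do not change any costs.

Let $H_i,C_i,D_i,F_i$ be the hub, core, union of drivers and union of cells of $g_i$. Define

$$U_0=H,\qquad W_i=U_i\cup F_i,\qquad U_i=W_{i-1}\cup C_i\cup D_i\quad(i\ge1).$$

For $i=1,\dots,I$ in turn, let $u_i$ be the mean over $W_{i-1}$. Choose $v_i$ so that

$$\text{the mean over } C_i\cup D_i \text{ equals } u_i. \tag{5}$$

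Then $u_i$ is also the mean over $U_i$. The new device has core $U_I$, and its drivers are the squares of $F_I$.

Since $\alpha_{j+1}-\alpha_{j+2}>\gamma/2$ and $K_j\le N^{\gamma/4}$,

$$|C_i\cup D_i|\ll|H|/K_j. \tag{6}$$

Together with the choice of the $|Q_i|$, this gives $|U_i|\ll|F_i|$. By (D1), the mean of $g_i$ over $C_i\cup D_i$ is $(1+o(1))\delta_i$. Thus $v_i=u_i+(1+o(1))\delta_i$ and $u_{i+1}=(1+o(1))v_i$. Induction on $i$ yields

$$u_i=(1+o(1))\delta_i/K_j,\qquad v_i=(1+o(1))\delta_i. \tag{7}$$

This proves (D1) and the bound on the values in (D2). It also shows that $H$ and the $H_i$ are distinct zones.

The squares $Q_1,\dots,Q_I$ and their boundaries contribute $o(N)$ to the sum of absolute differences. The rest contributes at most $4\delta_0|H|$. This is $o(N)$, because either $\delta_0\le1/N$ and $|H|=o(N^2)$, or $j=J$ and $|H|=o(N)$. So (D2) holds.

*Step 4: verification of (D3).* By (F1), we may start from the partition into zones. Call the region containing $H$ *central*. Put

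$$r_i=2\delta_iL_{j+2},\qquad t_i=2\delta_iL_{j+3}.$$

By (4), $r_{i-1}\ll\delta_{i-1}L_{j+1}\ll t_i\ll r_i$.

We first observe that, for $l\ge1$:

$(*)$ No merge crosses the boundary of $Q_l$ up to level $t_l$, as long as the central mean stays at most $\delta_l/2$.

Indeed, the first such merge would join the central region to the region containing $H_l$. By (F2), (7) and (D3) for $g_l$, the latter has mean $(1+o(1))\delta_l$. The cost would be $\gg\delta_lL_0>t_l$.

We now prove the following statement by induction on $i$.

> At level $r_i$, no merge has crossed the boundary of any $Q_l$ with $l>i$. The regions outside these squares are $U_i$, the cells, and the individual squares of $F_i$. The central mean has stayed in $[0,2\delta_i/K_j]$.

For $i=0$, merging $H$ with a cell or with a square of $F_0$ costs $\gg r_0$, by (4). All other merges involving $H$ are excluded by $(*)$.

Let $i\ge1$, and consider the run between levels $r_{i-1}$ and $t_i$. As the central region absorbs squares of $F_{i-1}$, its mean increases from $u_{i-1}$ to $u_i$. Hence $(*)$ applies to all $l\ge i$. A square of $F_{i-1}$ costs at most $2\delta_{i-1}L_{j+1}\ll t_i$, whereas a cell costs at least

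$$u_{i-1}L_j/2\gg\delta_{i-1}L_{j+1}.$$

So no cell is merged while a square of $F_{i-1}$ remains. Once none remains, a cell costs at least $u_iL_j/2\gg r_i$. At level $t_i$ the central region is therefore $W_{i-1}$. By (F2) and (D3) for $g_i$, the regions in $Q_i$ are then $C_i$ and the individual squares of $D_i$ and $F_i$.

Next consider the run between levels $t_i$ and $r_i$. Let $R$ be the region containing $C_i$. We claim that, outside $Q_{i+1},\dots,Q_I$, every merge joins $R$ to a square of $D_i$ or to $W_{i-1}$. While this is so, there are two cases.

- $R$ has not joined $W_{i-1}$. By (5), its mean lies between $u_i$ and the mean over $C_i$, which is $v_i-(1+o(1))\delta_i/K_{j+1}$.
- $R$ has joined $W_{i-1}$. By (6) and (7), its mean is $u_i+O(\delta_i|C_i\cup D_i|/|H|)=(1+o(1))u_i$.

In both cases a square of $F_i$ costs at least $\delta_iL_{j+1}/(4K_{j+1})$, which is $\gg r_i$ by (4). The central mean is $(1+o(1))u_i$, so a cell also costs $\gg r_i$, and $(*)$ applies to all $l>i$. This proves the claim.

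Each square of $D_i$ costs at most $(1+o(1))\delta_iL_{j+2}\le r_i$. All of them have therefore joined $R$ by level $r_i$. If $R$ were then still separate from $W_{i-1}$, these adjacent regions would have equal means by (5), and a merge of cost zero would be available. So the central region at level $r_i$ is $U_i$.

This completes the induction, and the case $i=I$ is (D3).

*Step 5: the image.* Put a device of depth $0$ and amplitude $1$ on the top left quadrant. Give the remaining pixels, the *background*, the mean of the device over $C\cup D$. This value is $1+o(1)$.

As in $(*)$, the background does not merge with the device up to level $2L_2$. At that level the regions are the background, $C$, the cells and the drivers.

As the region containing $C$ absorbs drivers or joins the background, its mean stays above $1/(2K_0)$. A cell therefore costs at least $L_0/(4K_0)\gg L_1$, while a driver costs at most $2L_1$. So at level $2L_1$ all drivers and no cells have been absorbed. The background has been absorbed too, since otherwise it would offer a merge of cost zero.

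Each remaining merge absorbs a single cell, at cost at most $2L_0$. Thus all coefficients are at most $2N^\gamma$ in absolute value.

By (D2), an affine change of values that tends to the identity brings the image into $[0,1]$. Call the result $y_N$. The cells cover almost all of the quadrant, so $\|y_N-y^*\|^2=o(n)$. The hub has value $o(1)$, so (D2) also gives $V(y_N-y^*)\to0$.

Finally, the squared detail coefficients sum to $(3/16+o(1))n$, and any $m$ of them sum to $O(mn^\gamma)$. □

**Proof of Corollary 3.1.** For $k\ge1$, let $S_k$ be the square of side $2^{-k-2}$ with lower left corner $(2^{-k},1/2)$. On $S_k$ let $f$ be a rescaled copy of the $M_k\times M_k$ image of Theorem 3.1, with $\gamma=1/(4k)$ and $M_k$ large. Let $f=-10$ elsewhere. Each copy contributes $O(2^{-k})$ to the total variation, so $f$ has bounded variation.

Take $N_k=2^{k+2}M_k$ and $n=N_k^2$. The outside pixels adjacent to $S_k$ lie in one zone, which has value $-10$ and at least $n/2$ pixels. Any region containing this zone has mean below $-4$. By construction, each boundary pixel of $S_k$ lies in a zone of at least $M_k$ pixels.

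The first merge across the boundary of $S_k$ therefore costs more than $M_k^{1/2}$. By (F2), a cheaper merge is available inside $S_k$ until $S_k$ is a single region. The coefficients created inside $S_k$ thus have squares below $n^{1/(4k)}$, and these squares sum to $(3/16+o(1))4^{-k-2}n$ as $M_k\to\infty$.

For $M_k$ large enough and $m\le n^{1-1/k}$, it follows that $e_m\ge4^{-k-4}\ge\rho_{N_k}$. □

**Proof of Theorem 4.1.** By scaling, take $\sigma=1$. Ties have probability zero. Put $\Lambda=(\log n)^{1/2}$, and let

$$E_N=n^{-1}\sum_c c^2\,\mathbb I(|c|>\Lambda^{0.95}),$$

where the sum is over the detail coefficients of $X$. Every estimator in the theorem satisfies $n^{-1}\|\hat f-\bar X\|^2\le E_N$.

*Claim.* For every bounded measurable $f^\circ$ there are images $g_N$ with $\|g_N-f^\circ_N\|^2=o(n)$ such that $E_N\to0$ in probability when $X=g_N+\varepsilon$.

The theorem follows from the claim by the standard category argument. The set

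$$G_k=\bigcup_{N\ge k}\{f\in L^2:\ \mathbb P_f(E_N>1/k)<1/k\}$$

is open, because for fixed $N$ the law of $X$ depends continuously on $f$ in total variation distance. It is dense, because $g_N$, viewed as a step function, tends to $f^\circ$ in $L^2$.

By Baire's theorem, the non-constant functions in $\bigcap_kG_k$ form a dense $G_\delta$ set. For each of them, $E_N\to0$ in probability along a subsequence, and $\bar X\to\int f$ in probability. The risk bound follows from Fatou's lemma.

It remains to prove the claim. Let $M=\sup|f^\circ|$.

*Step 1: a layout.* Consider a square of side $S$ and an integer $B\ll S$. Put $p_i=1+i(B+3)$ for $0\le i<\lfloor(S-1)/(B+3)\rfloor$. In (row, column) coordinates, define the following sets.

- The *spine* consists of the rows $p_i$, with consecutive ones joined alternately along the last and the first column.
- The *blocks* are the $B\times B$ squares with top left corners $(p_i+2,p_l+2)$.
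- The *stems* are the pixels $(p_i+1,p_l+2)$.
- The *filler* is the rest.

The spine is a path starting at $(1,1)$, in which only consecutive pixels are adjacent. Its size is of order $S^2/B$. Apart from filler, a block is adjacent only to its stem. Apart from filler, a stem is adjacent only to one spine pixel and the top left corner of its block.

Each component of the filler contains at least $S-1$ pixels of some row $p_i+B+2$. The blocks cover all but $O(S^2/B+SB)$ pixels.

*Step 2: the image.* Put

$$\eta=\Lambda^{0.1},\qquad a=\Lambda^{0.3},\qquad L=\lfloor\Lambda^{0.8}\rfloor,\qquad T=\lfloor\Lambda^3\rfloor .$$

Apply the layout to the whole image with $B=T$. We call its spine the *trunk*, its blocks *panels*, its stems *valves*, and its filler the *guard*.

Apply the layout again inside each panel with $B=L$. The inner spine, the inner stems and the frames of the inner blocks form the *web* of the panel. It has size $w\asymp T^2/L$. The interiors of the inner blocks are the *cells*. A cell is adjacent only to its web. Apart from the guard, a valve is adjacent only to the trunk and one web.

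Let $g_N$ equal $a$ on the trunk and webs, $20\Lambda$ on the valves, $200\Lambda$ on the guard, and $f_N^\circ$ elsewhere. The cells cover $n-o(n)$ pixels, and

$$n^{-1}\|g_N-f_N^\circ\|^2=O(a^2/L+\Lambda^2/T+\Lambda^2T/N)=o(1).$$

*Step 3: the noise.* A *section* of a web is a subpath of its spine together with all the stems and frames attached to that subpath. There are at most $2n^2$ sets $A$ that are single pixels, subpaths of the trunk, or sections. By a union bound, with probability tending to one they all satisfy

$$\Big|\sum_{x\in A}\varepsilon_x\Big|\le3\Lambda|A|^{1/2}. \tag{8}$$

By Bessel's inequality, merging two subpaths of the trunk, or two sections, then costs at most $3\sqrt2\Lambda<5\Lambda$.

Call a panel, its web and its cells *good* if $|\varepsilon_x|\le\eta$ throughout the panel. A panel is bad with probability at most $2T^2e^{-\eta^2/2}=o(\Lambda^{-20})$. So, with probability tending to one, bad panels cover at most $n\Lambda^{-20}$ pixels.

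Let $Z$ be the complement of the union of the good cells. Let $r$ be the image that equals $X$ on $Z$, and equals the cell mean of $\varepsilon$ on each good cell. The noise outside the cells has expected energy $o(n)$, and so does the noise averaged over cells. By (8), the noise on bad panels has energy at most $9n\Lambda^{-18}$. Markov's inequality therefore gives, with probability tending to one,

$$|Z|=o(n),\qquad\|r\|^2=o(n). \tag{9}$$

From now on we assume that these events hold and that $N$ is large.

*Step 4: the run up to level $5\Lambda$.* By (8), guard pixels have values at least $197\Lambda$, and valves have values in $[17\Lambda,23\Lambda]$. All other values lie in $[-4\Lambda,4\Lambda]$. By (2), the guard does not merge with its complement up to level $30\Lambda$, and no valve is merged up to level $5\Lambda$. At level $5\Lambda$ the trunk is therefore one region.

In a good panel, web pixels are within $\eta$ of $a$. The other pixels, which we call *low*, are within $2\eta$ of zero. Consider the first merge between the two kinds, and let $R$ be its smaller side. The merge costs at least $a|R|^{1/2}/2$.

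- If $R$ is not a whole connected component of its kind, it has a neighbour of its own kind. Merging with that neighbour costs at most $4\eta|R|^{1/2}$, which is less. This is impossible.
- Otherwise $|R|\ge(L-2)^2$, and the cost is at least $a(L-2)/2>30\Lambda$.

So no such merge occurs up to level $5\Lambda$. Merges within a good cell cost at most $4\eta L\le4\Lambda^{0.9}$. Each good cell is thus one region at level $5\Lambda$.

A region in a good web that misses the spine has at most $4L$ pixels. It has a merge available of cost at most $4\eta L^{1/2}<5\Lambda$. At level $5\Lambda$, every region in the web therefore meets the spine. Since each stem and frame hangs from a single spine pixel, every such region is a section. By Step 3, the web is then one region.

*Step 5: the run up to level $30\Lambda$.* Call the region containing the trunk the *giant*. Suppose that no low pixel of a good panel has yet merged with its web. Then a region containing a good web is that web, that web with its valve, or the giant. The giant consists of the trunk, some good webs, some valves and some pixels of bad panels.

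We claim that each of these regions has

$$|\text{mean}-a|\le4\Lambda w^{-1/2}\le\eta. \tag{10}$$

By (8), the trunk and each web have means within $3\Lambda w^{-1/2}$ of $a$. One valve changes the mean of a web by $O(\Lambda/w)$. The trunk has size of order $n/T$, and there are at most $n/T^2$ valves. Hence valves and bad pixels change the mean of the giant by

$$O(\Lambda/T+\Lambda^{-19}T)=o(\Lambda w^{-1/2}).$$

This proves (10).

The two-case argument of Step 4 now applies again, since a region containing a web has at least $(L-2)^2$ pixels. Thus no low pixel of a good panel merges with its web up to level $30\Lambda$, and (10) holds throughout.

At level $30\Lambda$ the valve of a good panel cannot be a region by itself, because merging it with the giant would cost at most $23\Lambda$. So the region containing its web is equal or adjacent to the giant. If the two were distinct, (10) would give a merge of cost at most $9\Lambda$.

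Hence the giant contains all good webs at this level. Each good cell is a region whose only neighbour is the giant.

*Step 6: the surviving coefficients.* It follows that every merge in the entire run is of one of four types.

1. A merge inside a good cell.
2. A merge inside $Z$.
3. The giant absorbs one good cell.
4. The giant, already containing a good cell, absorbs a subset of $Z$.

Merges of type 1 cost at most $4\Lambda^{0.9}$ and do not contribute to $E_N$. The squared coefficients of type 2 sum to at most $\|r\|^2$.

For types 3 and 4, the basis vector $\psi$ is constant on each good cell. Therefore

$$\langle X,\psi\rangle=\langle u,\psi\rangle+\langle r,\psi\rangle,$$

where $u$ equals $f_N^\circ$ on the good cells and $0$ on $Z$.

For type 3, $|\langle u,\psi\rangle|\le2ML\le\Lambda^{0.95}/2$. A coefficient that contributes to $E_N$ is then at most $2|\langle r,\psi\rangle|$ in absolute value. For type 4, the absorbed sets are disjoint, so (2) gives $\sum\langle u,\psi\rangle^2\le4M^2|Z|$.

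By Bessel's inequality and (9),

$$nE_N\le5\|r\|^2+8M^2|Z|=o(n).$$

This proves the claim. □

**Proof of Proposition 4.1.** By (F1), $\hat f$ is constant on each zone of the transformed data. It is therefore constant on each connected set of empty pixels. The pixels are empty independently, each with probability at least $p=e^{-\rho}>p_c$.

We use the following fact about site percolation on the square lattice (Kesten, 1982). For $p>p_c$, the probability $\pi_k$ that a $2^k\times2^{k-1}$ rectangle has a lengthwise open crossing satisfies $1-\pi_k\le C\exp(-c2^k)$, where $C,c>0$ depend on $p$. Since each $\pi_k>0$, we have $q=\prod_{k\ge1}\pi_k^8>0$.

Fix pixels $x$ and $x'$. For every dyadic square of side at least two that contains one of them, require its top, bottom, left and right halves to have lengthwise crossings by empty pixels. These are increasing events. By the inequality of Harris (1960), they all occur with probability at least $q$.

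The four crossings in each such square form a connected set, which meets the corresponding set in the next larger square. The crossings in the smallest squares contain $x$ and $x'$. Hence $\hat f(x)=\hat f(x')$ on this event, and

$$\mathbb E\{\hat f(x)-f_N(x)\}^2+\mathbb E\{\hat f(x')-f_N(x')\}^2\ge\frac q2\{f_N(x)-f_N(x')\}^2 .$$

Averaging over $x$ and $x'$ gives the result with $c_\rho=q/2$. □
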